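\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The number of turns in an optimal linear search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $N$ be the number of turns that an optimal linear search makes before it finds the target. For every target distribution with finite mean, we show that $\sum_k (2^k\,\PP(N\ge k))^2<\infty$. For symmetric distributions the base $2$ improves to $1+\sqrt2$. The bases and the exponent are sharp, and we find their sharp analogues under higher moments. On a star with at least three rays, again under a finite mean, the sharp base for the number of turns on one ray is $1+\sqrt2$.
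\end{abstract}

\maketitle

\section{Introduction}
How many times does an optimal searcher have to turn around? In the linear search problem (LSP) of Bellman \cite{bellman} and Beck \cite{beck64}, a target is placed on the line according to a known prior, and a searcher leaving the origin tries to reach it in the least expected time. An optimal path usually has infinitely many turning points, but only a random number $N$ of them are used. Turns cost nothing, and the objective places no evident restriction on the law of $N$.

For particular priors, the tail of $N$ can be read off from what is known about the turning points:
\begin{itemize}
\item $N$ is bounded for the uniform distribution. Conditions for boundedness are given by Baston and Beck \cite{baston}, and related conditions on stars by Kella \cite{kella} and by Alpern and Lidbetter \cite{al}.
\item For the normal distribution \cite{beck84}, and for the regular stretched or compressed exponential tails treated by Heinonen \cite{heinonen}, one gets $\log\PP(N\ge k)\sim-k\log k$.
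\item For a symmetric prior with eventually monotone hazard $h(x)\sim a/x$, $a>1$, \cite[Proposition~3]{heinonen} gives an exponential tail $\lambda^{-k+o(k)}$, where $\lambda\to3.591\ldots$ as $a\downarrow1$.
\end{itemize}
The last item prompts our question. The base $\lambda$ stays away from $1$ even when the mean is about to diverge. Does the number of turns have an exponential tail for \emph{every} prior with finite mean, and if so, what is the worst possible rate?

We have not found this question in the literature. The asymptotics of \cite{heinonen} require symmetry and a monotone hazard, and the dynamical approach of Baryshnikov and Zharnitsky \cite{bz} starts from the recurrence satisfied by the turning points for a smooth prior. Turns have been counted in the worst-case version of the LSP \cite{adj,dfg}, but there is no prior in that setting.

We answer the question without any regularity assumption. If the mean is finite, every optimal search has $\PP(N\ge k)=o(2^{-k})$, and for symmetric priors $\PP(N\ge k)=o((1+\sqrt2)^{-k})$. Neither base can be increased, even for unimodal densities. In particular, smooth power laws are not the worst case. For each moment of order $a\ge1$ we find the best base, together with the exact range of powers of $k$ that can accompany it. These results follow from the solution of an inverse problem: a family of local inequalities describes exactly which infinite sequences of turning points and survival probabilities come from an optimal search. We also find the asymptotics of the largest possible value of $\E N$ for a given range of length scales, and the best base for the number of turns on a single ray of a star.

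Sec.~\ref{sec:prelim} sets up the problem and proves two general lemmas. The theorems are stated in Sec.~\ref{sec:results}, illustrated in Sec.~\ref{sec:examples}, and proved in Secs.~\ref{sec:inverse}--\ref{sec:star}. Sec.~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem statement and known results}
We work on a star of $m\ge2$ half-lines, or \emph{rays}, joined at the origin. The line is the case $m=2$. The target $X$ is a random point of the star whose distance $|X|$ from the origin is almost surely positive. Its law is the \emph{prior}.

A \emph{plan} is a finite or infinite sequence of excursions, numbered $k=1,2,\dots$, which finds the target almost surely. Excursion $k$ follows one ray to a depth $x_k>0$ and returns to the origin. A plan stops once the target has been found with probability one, and the last excursion of a finite plan may have infinite depth.

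Let $N$ be the number of excursions completed before the successful one, and put
\[
q_k:=\PP(N\ge k),\qquad p_k:=q_{k-1}-q_k,\qquad W:=x_1+\dots+x_N .
\]
Thus $p_k$ is the probability that excursion $k$ finds the target. The search takes time $|X|+2W$, and we call $W$ the \emph{waste}.

\begin{problem}\label{prob:lsp}
Given the prior, find a plan minimizing
\begin{equation}\label{eq:obj}
J:=\E W=\sum_k x_kq_k=\sum_{j<k}x_jp_k, \tag{Obj}
\end{equation}
where $\infty\cdot0=0$. A plan is \emph{optimal} if its cost $J$ is finite and minimal.
\end{problem}

Visiting the rays cyclically with $x_k=2^{k-1}$ gives
\begin{equation}\label{eq:doubling}
W\le 2^m\max\{1,|X|\},
\end{equation}
because $W<2^N$, and $|X|>2^{N-m}$ when $N\ge m$. So if $\E|X|<\infty$, the infimum of $J$ is finite and Problem~\ref{prob:lsp} is the classical problem of minimizing the expected time. The infimum need not be attained when the prior is very concentrated near the origin \cite{beck64,beck65}. Our upper bounds apply to every optimal plan, and for each prior that we construct we prove that an optimal plan exists.

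We use three standard facts about optimal plans (see \cite{ag} for background). First, every excursion has $p_k>0$, since otherwise deleting it lowers $J$. Second, and as a consequence, the depths increase strictly along each ray. Third, consecutive excursions use different rays, since otherwise deleting the earlier one lowers $J$. On the line, then, the excursions alternate, the $x_k$ are the moduli of the turning points, and $N$ is the number of turns. We set $x_0:=0$.

For a symmetric prior on the line we write $G(x):=\PP(X>x)$ and $G_k:=G(x_k)$. Then $G_0=1/2$, and an optimal plan has $q_k=G_k+G_{k-1}$ for $k\ge1$.

\subsection{Moments of the waste}
An optimal plan is chosen to minimize only the first moment of $W$, but it keeps the higher moments under control as well. The proof uses a ``good-$\lambda$'' inequality in the manner of Burkholder and Gundy \cite{bg}.

\begin{lemma}\label{lem:moments}
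For every optimal plan and every $a\ge1$, we have $\E W^a\le7(6ma)^a\,\E|X|^a$.
\end{lemma}
\begin{proof}
Fix $u,y>0$ with $\PP(W>u)>0$, and let $k$ be the first index with $x_1+\dots+x_k>u$. Then $\{W>u\}=\{N\ge k\}$. Just before excursion $k$, insert one excursion of depth $y$ on each ray, starting with the ray of excursion $k$. Call the new waste $W'$.

If $|X|>y$, then $W'\le W+my$. If $|X|\le y$ and $N<k$, then $W'=W$. If $|X|\le y$ and $N\ge k$, then $W'\le u+my$. Since $\E W'\ge\E W$,
\[
\E\big[W-u;\ W>u,\ |X|\le y\big]\le my\big(\PP(W>u)+\PP(|X|>y)\big).
\]
Take $y=u/(6ma)$ and $\lambda=1+1/a$. Markov's inequality gives
\[
\PP(W>\lambda u)\le\tfrac16\PP(W>u)+\tfrac76\PP(6ma|X|>u),
\]
which is also true when $\PP(W>u)=0$. Integrate against $au^{a-1}\,du$ over $(0,U)$ and use $\lambda^a<3$ to get
\[
\tfrac13\E\min\{W,U\}^a\le\tfrac16\E\min\{W,U\}^a+\tfrac76(6ma)^a\E|X|^a .
\]
Rearrange and let $U\to\infty$.
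\end{proof}

\subsection{Atoms and densities}
Our extremal priors are easiest to analyze when they are atomic. The next lemma converts them to densities.

\begin{lemma}\label{lem:spread}
Suppose that on each ray the prior consists of atoms at depths $t_1<t_2<\cdots$, which may depend on the ray, and put $t_0=0$. Form a second prior by spreading the atom at $t_j$ uniformly over the gap $(t_{j-1},t_j)$. Then the two priors have the same optimal plans, and each such plan gives $N$ the same law under both.
\end{lemma}
\begin{proof}
A plan whose depths avoid the gaps has the same $q_k$ under both priors. It therefore suffices to show, for each prior, that restricting to such plans does not change the infimum of $J$, and that every optimal plan avoids the gaps. For the atomic prior, this follows by rounding each depth in a gap downward.

For the spread prior we round at random. Take independent uniform variables $U_1,\dots,U_m$ on $(0,1)$. On ray $i$, replace a depth $t_{j-1}+\theta(t_j-t_{j-1})$, $0<\theta<1$, by $t_j$ if $U_i<\theta$ and by $t_{j-1}$ otherwise. Write $\tilde x_k,\tilde q_k$ for the new depths and failure probabilities. The rounding preserves the order of the depths on each ray, and the mass beyond a given depth is affine on each gap. Hence $\tilde x_k$ and $\tilde q_k$ have means $x_k$ and $q_k$. In particular, after empty excursions are discarded, the result is almost surely a plan.

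Now $\tilde q_k$ is the sum of the unsearched masses of the rays. If excursion $k$ uses ray $i$, the term for ray $i$ and $\tilde x_k$ are monotone in $U_i$ in opposite directions, and the other terms are independent of $\tilde x_k$. So $\tilde x_k\tilde q_k$ has mean at most $x_kq_k$. The inequality is strict if $x_k$ lies in a gap and is the greatest depth so far on its ray. Summing over $k$ proves both assertions.
\end{proof}

\section{Results}\label{sec:results}
We begin by comparing an optimal plan with plans that turn less often. Comparisons with modified sequences are a standard tool for the LSP \cite{beck84,heinonen}. Unlike the first-order recurrence, they require no density.

\begin{lemma}\label{lem:local}
Every optimal plan on the line satisfies
\begin{equation}\label{eq:line}
(x_{k+2}-x_k)\,q_k\ge(x_{k+1}+x_{k+2})\,q_{k+1} \tag{Line}
\end{equation}
for all $k\ge0$ with $q_{k+2}>0$. If the prior is symmetric and the plan is infinite, then also
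\begin{equation}\label{eq:sym}
(x_{k+1}-x_k)\,G_{k-1}\ge(x_k+x_{k+1})\,G_k\qquad(k\ge1). \tag{Sym}
\end{equation}
\end{lemma}
\begin{proof}
Delete excursions $k$ and $k+1$, or only excursion $1$ if $k=0$. Excursions $k+2$ and $k+3$ exist and cover the deleted ones. The waste is unchanged on $\{N<k\}$, rises by $x_{k+2}-x_k$ on $\{N=k\}$, and falls by $x_k+x_{k+1}$ on $\{N>k\}$. Hence
\begin{equation}\label{eq:line2}
(x_{k+2}-x_k)\,p_{k+1}\ge(x_k+x_{k+1})\,q_{k+1},
\end{equation}
which is equivalent to \eqref{eq:line}.

For a symmetric prior, an alternating plan with depths $y_j$ and $y_0=0$ costs at most $\sum_{j\ge0}(y_j+y_{j+1})G(y_j)$, with equality for the optimal plan. Remove $x_k$ from the sequence of depths, reflecting the later excursions so that the plan still alternates. The sum changes by $(x_{k+1}-x_k)G_{k-1}-(x_k+x_{k+1})G_k$, which must be nonnegative.
\end{proof}

Our first theorem says that optimality imposes no further constraint.

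\begin{theorem}\label{thm:inverse}
Let $x_k>0$ for $k\ge1$, and $x_0=0$.
\begin{enumerate}
\item Let $q_k>0$ for $k\ge0$, with $q_0=1$. Some prior on the line has an optimal plan with depths $x_k$ and $\PP(N\ge k)=q_k$ if and only if \eqref{eq:line} holds for all $k\ge0$ and $\sum x_kq_k<\infty$.
\item Let $G_k>0$ for $k\ge0$, with $G_0=1/2$. Some symmetric prior has an optimal plan with depths $x_k$ and $G(x_k)=G_k$ if and only if \eqref{eq:sym} holds for all $k\ge1$ and $\sum x_kG_{k-1}<\infty$.
\end{enumerate}
In both cases the prior can be chosen to have a unimodal density, that is, one which is nonincreasing along each ray. This prior has finite mean in case (2), and in case (1) provided that $\sum x_kq_{k-1}<\infty$. If all the inequalities are strict, its optimal plan is unique (up to reflection in case (2)).
\end{theorem}

Suppose for a moment that the depths grow like $r^k$ and the probabilities decay like $s^{-k}$. Then the inequalities read $(r-1)(s-1)\ge\kappa$, with $\kappa=1$ for \eqref{eq:line} and $\kappa=2$ for \eqref{eq:sym}, while a moment of order $a$ calls for $r^a<s$. Accordingly, for $a\ge1$ and $\kappa\in\{1,2\}$ we define $r,s>1$ and $\nu$ by
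\begin{equation}\label{eq:constants}
(r-1)(s-1)=\kappa,\qquad s=r^a,\qquad \nu=1+a\,\frac{s(r-1)}{r(s-1)} .
\end{equation}
The main result is that no irregularity of the prior can produce a slower rate than this geometric one.

\begin{theorem}\label{thm:tail}
Let $a\ge1$. Consider either all priors on the line, with $\kappa=1$, or the symmetric ones, with $\kappa=2$, and define $s,\nu$ by \eqref{eq:constants}.
\begin{enumerate}
\item If $\E|X|^a<\infty$, then every optimal plan satisfies
\[
\sum_{k\ge1}\big(s^k\,\PP(N\ge k)\big)^\nu<\infty .
\]
\item For every $\beta>1/\nu$, the class contains a positive unimodal density with $\E|X|^a<\infty$ whose optimal plan exists, is unique (up to reflection if $\kappa=2$), and satisfies
\[
\PP(N\ge k)\asymp s^{-k}k^{-\beta}.
\]
\end{enumerate}
\end{theorem}

So under a finite $a$th moment, the tail $s^{-k}k^{-\beta}$ is possible exactly when $\beta>1/\nu$. For $a=1$ we have $\nu=2$, with $s=2$ in general and $s=1+\sqrt2$ under symmetry.

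The sum in Theorem~\ref{thm:tail} has no bound independent of the prior, because a prior spread over many length scales can force many turns. The next result measures this effect.

\begin{theorem}\label{thm:mean}
Consider priors on the line with $|X|\ge1$ almost surely and $\E|X|\le D$. Every optimal plan satisfies
\begin{equation}\label{eq:entropy}
\PP(N\ge n+2)\le(4D)^t\big(t^t(1-t)^{1-t}\big)^n\qquad(n\ge0,\ 0<t<1).
\end{equation}
In particular, $\PP(N\ge k)\le8\sqrt D\,2^{-k}$. Over all such priors and their optimal plans,
\[
\sup\E N\sim\frac{\log D}{\log\log D}\qquad(D\to\infty),
\]
and the same holds if only symmetric priors are allowed.
\end{theorem}

For light tails, the rate that follows from \cite{heinonen} for regular symmetric densities turns out to be an upper bound with no regularity or symmetry.

\begin{proposition}\label{prop:light}
If a prior on the line has $\E\exp(c|X|^b)<\infty$ for some $b,c>0$, then every optimal plan satisfies $\PP(N\ge k)\le\exp(-(1+o(1))k\log k)$.
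\end{proposition}
\begin{proof}
The hypothesis gives $\E|X|^n\le n^{O(n)}$, so Lemma~\ref{lem:moments} gives $\E W^n\le n^{Cn}$ for $n\ge2$ and some $C$. We need only consider those $n$ with $q_{n+2}\ge n^{-n}$. Since $x_j^nq_j\le\E W^n$, we then have $x_{n+1},x_{n+2}\le n^{C+1}$. For $1\le k\le n$, \eqref{eq:line} implies
\[
\frac{q_{k+1}}{q_k}\le1-\frac{x_k}{x_{k+2}}\le\log\frac{x_{k+2}}{x_k}.
\]
By the inequality of arithmetic and geometric means,
\[
q_{n+2}\le q_{n+1}\le\Big(\frac1n\log\frac{x_{n+1}x_{n+2}}{x_1x_2}\Big)^n\le\Big(\frac{O(\log n)}{n}\Big)^n.\qedhere
\]
\end{proof}

\subsection{Extension to stars}
When $m\ge3$, the searcher also chooses the order of the rays, and that order need not be cyclic. We handle this by following one ray and treating everything between two visits to it as a single block. Let $N_i$ be the number of the first $N$ excursions that use ray $i$.

\begin{lemma}\label{lem:ray}
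Suppose an optimal plan visits ray $i$ infinitely often. Let $y_n$ be the depth of the $n$th visit, let $B_n$ be the sum of the depths of the excursions strictly between visits $n$ and $n+1$, and put $Q_n=\PP(N_i\ge n)$. Then
\begin{equation}\label{eq:ray}
\frac{y_n}{y_{n+1}}+\frac{Q_{n+1}}{Q_n}\Big(1+\frac{B_n}{B_{n+1}}\Big)\le1\qquad(n\ge1). \tag{Ray}
\end{equation}
\end{lemma}
\begin{proof}
Let $\pi_n$ be the probability of success on visit $n$, and let $A_n$ be the probability of success strictly between visits $n$ and $n+1$. Thus $Q_n=A_n+\pi_{n+1}+Q_{n+1}$.

Deleting visit $n+1$ changes $J$ by $\pi_{n+1}B_{n+1}-y_{n+1}Q_{n+1}$. Deleting it and also extending visit $n$ to depth $y_{n+1}$ changes $J$ by
\[
A_n(y_{n+1}-y_n)-\pi_{n+1}(y_n+B_n)-Q_{n+1}y_n=A_ny_{n+1}-y_nQ_n-\pi_{n+1}B_n .
\]
Both changes are nonnegative, so
\[
Q_n-Q_{n+1}\ge A_n\ge\frac{y_n}{y_{n+1}}Q_n+\frac{\pi_{n+1}}{y_{n+1}}B_n\ge\frac{y_n}{y_{n+1}}Q_n+\frac{B_n}{B_{n+1}}Q_{n+1}.\qedhere
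\]
\end{proof}

This inequality has the same form as \eqref{eq:sym}, although no symmetry was assumed. A third ray is already enough to make the resulting base sharp.

\begin{theorem}\label{thm:star}
Let $m\ge3$ and $a\ge1$, and define $s,\nu$ by \eqref{eq:constants} with $\kappa=2$.
\begin{enumerate}
\item If $\E|X|^a<\infty$, then every optimal plan has $\sum_n(s^n\PP(N_i\ge n))^\nu<\infty$ for each ray $i$. Consequently $\PP(N\ge k)=o(s^{-k/m})$.
\item For every $\sigma>s$ there are $c>0$ and a density with $\E|X|^a<\infty$ for which optimal plans exist, and all of them satisfy
\[
\PP(N_i\ge n)\ge c\,\sigma^{-n}\quad(3\le i\le m),\qquad\PP(N\ge k)\ge c\,\sigma^{-k/(m-1)}
\]
for all $n$ and $k$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}
The following cases on the line show what the constants look like and how they compare with those of regular tails.

\begin{example}[Geometric laws]
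Let $0<\theta<1$. There is a prior with finite mean and an optimal plan with $\PP(N\ge k)=\theta^k$ if and only if $\theta<1/2$. Necessity follows from Theorem~\ref{thm:tail}. For sufficiency, apply Theorem~\ref{thm:inverse} with $x_k=2^k$.
\end{example}
The plan here is the doubling strategy, familiar from the minimax problem of Beck and Newman \cite{beck70}.

\begin{example}[Finite variance]
Let $\varphi=(1+\sqrt5)/2$. If $\E X^2<\infty$, then every optimal plan satisfies
\[
\sum_k\big(\varphi^{2k}\,\PP(N\ge k)\big)^{\sqrt5}<\infty .
\]
For symmetric priors, the sharp base is $r^2\approx3.383$, where $r^3=r^2+r+1$.
\end{example}

\begin{example}[Power laws with bounded oscillation]
Let $a>1$ and $\kappa=2$, and take $x_k=r^k$ and $G_k=s^{-k}/2$. The construction in Theorem~\ref{thm:inverse} gives a symmetric unimodal step density, comparable to $|x|^{-a-1}$ at infinity, for which this plan is optimal. When $a=2$, the turning points grow by the factor $r\approx1.839$ and the tail of $N$ has base about $3.383$. For the smooth power law with the same exponent, \cite[Proposition~3]{heinonen} gives about $2.414$ and $5.828$.
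\end{example}

\section{Proof of Theorem \ref{thm:inverse}}\label{sec:inverse}
We place atoms at the proposed turning points. We then show that an excursion which skips ahead costs at least as much as the excursions it replaces. This amounts to verifying a solution of the dynamic program for the LSP (see \cite{washburn}).

\begin{proof}
Necessity follows from Lemma~\ref{lem:local} and the finiteness of $J$. For sufficiency, let $\delta_k\ge0$ be the left side minus the right side of \eqref{eq:line} or \eqref{eq:sym}, according to the case.

In case (1), the hypotheses imply $x_{k+2}>x_k$ and that $q_k$ decreases strictly to $0$. Put an atom of \emph{index} $k$ and mass $p_k=q_{k-1}-q_k$ at $(-1)^{k-1}x_k$. For $i\ge-1$, let $g_i=p_{i+2}+p_{i+4}+\cdots$.

In case (2), they imply $x_{k+1}>x_k$ and that $G_k$ decreases strictly to $0$. Put an atom of index $k$ and mass $G_{k-1}-G_k$ at each of $\pm x_k$. For $i\ge0$, let $g_i=G_i$.

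In both cases the \emph{reference plan} alternates sides, starts to the right, and has depths $x_k$. Its failure probabilities are $q_k=g_k+g_{k-1}$, and its cost $J^*=\sum x_kq_k$ is finite.

\emph{The cost of skipping.} For $i<j$, with $j-i$ odd in case (1), set
\[
R(i,j):=x_j(g_i+g_j)-\sum_{k=i+1}^jx_kq_k .
\]
Then $R(i,i+1)=0$, and direct calculation gives
\begin{align*}
R(i,j+2)-R(i,j)&=\delta_j+(x_{j+2}-x_j)(g_i-g_{j-1})&&\text{in case (1)},\\
R(i,j+1)-R(i,j)&=\delta_j+(x_{j+1}-x_j)(g_i-g_{j-1})&&\text{in case (2)}.
\end{align*}
In both cases $g_i\ge g_{j-1}$. Hence $R(i,j)\ge\delta_{i+1}\ge0$ whenever $j>i+1$.

\emph{Optimality.} For an arbitrary plan, define the \emph{record} to be the supremum of the indices visited so far, initially $0$. Suppose an excursion raises the record from $n$ to a finite $j$. Let $i\le n$ be the largest index visited on the opposite side. If there is none, take $i=0$, except that $i=-1$ for the right side in case (1). This excursion contributes to $J$ at least
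\begin{equation}\label{eq:charge}
x_j(g_i+g_j)\ge\sum_{k=n+1}^jx_kq_k+R(i,j).
\end{equation}
If an excursion raises the record from $n$ to $\infty$, it contributes at least $x_jg_i$ for every index $j$ on its side. Since $x_jg_j\le x_jq_j\to0$, letting $j\to\infty$ in \eqref{eq:charge} bounds its contribution below by $\sum_{k>n}x_kq_k+\delta_{i+1}$. The record tends to infinity or reaches it, so summing gives $J\ge J^*$.

\emph{Uniqueness.} Call a plan \emph{trim} if each excursion visits a new atom and goes no farther than its new atoms require. Every plan can be trimmed without raising its cost. Suppose a trim plan first differs from the reference plan at excursion $h$.

In case (1), that excursion raises the record from $h-1$ to some $j\ge h+1$, with $i\in\{h-2,h-1\}$. Therefore
\begin{equation}\label{eq:stability}
J\ge J^*+\min\{\delta_{h-1},\delta_h\}.
\end{equation}
In case (2), we may reflect the plan so that it starts to the right. Then either excursion $h$ leaves the record unchanged, so that its positive cost was not counted above, or it raises the record with $j>i+1$.

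So if all $\delta_k>0$, trimming an optimal plan must give the reference plan, or its reflection in case (2). Since all $q_k>0$, any actual trimming would have lowered the cost strictly. This proves uniqueness.

\emph{Densities.} Now spread the atoms as in Lemma~\ref{lem:spread}. In case (1), put $x_{-1}=0$. Using \eqref{eq:line2} at $k-1$ and then \eqref{eq:line} at $k$, we find
\[
\frac{p_k}{x_k-x_{k-2}}\ge\frac{p_k}{x_k}\ge\frac{q_k}{x_{k+1}}\ge\frac{q_{k+1}}{x_{k+2}-x_k}\ge\frac{p_{k+2}}{x_{k+2}-x_k}.
\]
In case (2), \eqref{eq:sym} is equivalent to $(x_{k+1}-x_k)(G_{k-1}-G_k)\ge2x_kG_k$, so
\[
\frac{G_{k-1}-G_k}{x_k-x_{k-1}}\ge\frac{2G_k}{x_{k+1}-x_k}\ge\frac{G_k-G_{k+1}}{x_{k+1}-x_k}.
\]
Both densities are thus unimodal. Finally, for $a\ge1$ the construction gives
\begin{equation}\label{eq:priormoment}
\E|X|^a\le\sum_kx_k^aq_{k-1}\ \text{ in case (1)},\qquad\E|X|^a\le2\sum_kx_k^aG_{k-1}\ \text{ in case (2)}.
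\end{equation}
Taking $a=1$ proves the assertion about the mean.
\end{proof}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}
The inequalities \eqref{eq:line}, \eqref{eq:sym} and \eqref{eq:ray} each bound a sum of three ratios by $1$. Replacing the sum by a weighted geometric mean produces a product that telescopes. As in Gal's theory of minimax search \cite{ag}, the extremal sequences are geometric.

Let $\kappa\in\{1,2\}$, let $r,s>1$ satisfy $(r-1)(s-1)=\kappa$, and put
\[
d=\frac2\kappa,\qquad w=\frac1s+\frac1{rs},\qquad\gamma=\frac{r(s-1)}{s(r-1)} .
\]
Substituting $s=1+\kappa/(r-1)$, one checks for both values of $\kappa$ that
\begin{equation}\label{eq:weights}
r^{-d}+w=1,\qquad d\,r^{-d}+\frac1{rs}=\gamma w .
\end{equation}

\begin{lemma}\label{lem:telescope}
Let $u_k,v_k,Q_k$ be positive numbers, and put $z_k=\max\{u_k,v_k\}$. If
\begin{equation}\label{eq:form}
\Big(\frac{u_k}{u_{k+1}}\Big)^d+\frac{Q_{k+1}}{Q_k}\Big(1+\frac{v_k}{v_{k+1}}\Big)\le1
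\end{equation}
for $1\le k\le n$, then
\begin{equation}\label{eq:telescope}
s^nQ_{n+1}\le Q_1\Big(\frac{z_{n+1}}{r^n\min\{u_1,v_1\}}\Big)^\gamma .
\end{equation}
If \eqref{eq:form} holds for all $k\ge1$, $s=r^a$, and $\sum z_k^aQ_{k+1}<\infty$, then $\sum(s^kQ_k)^{1+a/\gamma}<\infty$.
\end{lemma}
\begin{proof}
Apply the inequality of arithmetic and geometric means to the three terms of \eqref{eq:form}, with weights $r^{-d}$, $1/s$ and $1/(rs)$. This gives
\[
\Big(\frac{sQ_{k+1}}{Q_k}\Big)^w\le\Big(\frac{u_{k+1}}{ru_k}\Big)^{d\,r^{-d}}\Big(\frac{v_{k+1}}{rv_k}\Big)^{1/(rs)} .
\]
Multiplying over $1\le k\le n$ and using \eqref{eq:weights} proves \eqref{eq:telescope}.

For the second assertion, let $e_k=s^kQ_k$. By \eqref{eq:telescope}, $e_k^{a/\gamma}\le Cz_k^as^{-k}$ for some constant $C$. Also $e_{k+1}\le se_k$, since $Q_k$ decreases. Hence
\[
e_{k+1}^{1+a/\gamma}\le s^{a/\gamma}e_k^{a/\gamma}e_{k+1}\le Cs^{1+a/\gamma}z_k^aQ_{k+1},
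\]
and the right side is summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Note that $\nu=1+a/\gamma$. For part (1), we may assume that the plan is infinite. By Lemma~\ref{lem:moments},
\[
\sum_kx_k^aq_k=\E\sum_{k\le N}x_k^a\le\E W^a<\infty .
\]
If $\kappa=1$, dividing \eqref{eq:line} by $x_{k+2}q_k$ gives \eqref{eq:form} with
\begin{equation}\label{eq:subst}
u_k=\sqrt{x_kx_{k+1}},\qquad v_k=x_{k+1},\qquad Q_k=q_k .
\end{equation}
Here $z_k^aQ_{k+1}\le x_k^aq_k+x_{k+1}^aq_{k+1}$. If $\kappa=2$, then \eqref{eq:sym} is \eqref{eq:form} with $u_k=v_k=x_k$ and $Q_k=G_{k-1}$. Here $z_k^aQ_{k+1}\le x_k^aq_k$ and $q_k\le2Q_k$. In either case Lemma~\ref{lem:telescope} gives the claim.

For part (2), the condition $\beta\nu>1$ lets us choose $\beta'$ with $(1-\beta)/a<\beta'<\beta/\gamma$. For large $K$, set
\[
x_k=r^k(1+k/K)^{-\beta'}\quad(k\ge1),\qquad t_k=s^{-k}(1+k/K)^{-\beta}\quad(k\ge0).
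\]
Take $q_k=t_k$ if $\kappa=1$, and $G_k=t_k/2$ if $\kappa=2$. With $\epsilon=1/(k+K)$, we have
\[
\frac{x_k}{x_{k+1}}=\frac{1+\beta'\epsilon+O(\epsilon^2)}r,\qquad\frac{t_{k+1}}{t_k}=\frac{1-\beta\epsilon+O(\epsilon^2)}s,
\]
uniformly in $k$ and $K$. Shifting $k$ by one affects only the error terms. By \eqref{eq:weights}, the left side of \eqref{eq:form} is therefore
\[
1-w(\beta-\gamma\beta')\epsilon+O(\epsilon^2).
\]
For $K$ large, this is less than $1$ for every $k$. The same calculation covers \eqref{eq:line} at $k=0$, where replacing the value $1$ of the formula for $x_0$ by $0$ only helps.

Moreover, $x_k^at_{k-1}\asymp k^{-a\beta'-\beta}$ is summable. Since $x_k\to\infty$, so is $x_kt_{k-1}$. Theorem~\ref{thm:inverse} now supplies a positive unimodal density with the required unique optimal plan, and $\E|X|^a<\infty$ by \eqref{eq:priormoment}.
\end{proof}

\section{Proof of Theorem \ref{thm:mean}}\label{sec:mean}
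The estimate \eqref{eq:telescope} holds along the whole curve $(r-1)(s-1)=1$. To bound $\E N$ we use the part of the curve where $r$ is large.

\begin{proof}
Take $r=1/t$ and $s=1/(1-t)$, so that $\gamma=t/(1-t)$. By \eqref{eq:doubling}, $J\le4D$. Every excursion has depth at least $1$, since it has a positive chance of success.

Assume $q_{n+2}>0$, and use the substitution \eqref{eq:subst}. Then $z_{n+1}\le\max\{x_{n+1},x_{n+2}\}\le4D/q_{n+2}$, and \eqref{eq:telescope} gives
\[
q_{n+2}^{1+\gamma}\le(4D)^\gamma r^{-n\gamma}s^{-n}.
\]
Raising this to the power $1-t$ proves \eqref{eq:entropy}. The choice $t=1/2$ gives the stated special case, which is trivial for $k<2$.

Put $L=\log(4D)$. By \eqref{eq:entropy},
\[
\E N\le1+\sum_{n\ge0}\min\big\{1,e^{tL-nt\log(1/t)}\big\}\le2+\frac{L+1/t}{\log(1/t)}.
\]
With $t=(\log L)/L$, the right side is $(1+o(1))L/\log L$.

For the lower bound, let $M=\log D$ be large and $n=\lfloor M/\log M\rfloor-2$. Take $x_k=M^k$ and $G_0=1/2$, with
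\[
\frac{G_k}{G_{k-1}}=1-\frac2M\quad(k\le n),\qquad\frac{G_k}{G_{k-1}}=M^{-2}\quad(k>n).
\]
Both ratios are less than $(M-1)/(M+1)$, so \eqref{eq:sym} holds. The plan is thus optimal for the symmetric atomic prior of Sec.~\ref{sec:inverse}. That prior has $|X|\ge1$ and
\[
\E|X|\le M^n+\frac{M^{n+1}}{1-1/M}\le M^{n+2}\le D .
\]
Finally, $\E N\ge nq_n\ge n(1-2/M)^n\sim M/\log M$.
\end{proof}

\section{Proof of Theorem \ref{thm:star}}\label{sec:star}
The upper bound is another application of Lemma~\ref{lem:telescope}. For the lower bound, two \emph{heavy} rays carry most of the mass, and the other, \emph{light} rays carry small atoms at comparatively small depths. We tune the depths so that it is just worthwhile to visit every light ray between consecutive heavy excursions.

\begin{proof}
For part (1), $N_i$ is bounded unless ray $i$ is visited infinitely often. In that case \eqref{eq:ray} is \eqref{eq:form} with $d=1$, $u_n=y_n$ and $v_n=B_n$. By Lemma~\ref{lem:moments},
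\[
\sum_n(y_n+B_n)^aQ_{n+1}=\E\sum_{n<N_i}(y_n+B_n)^a\le\E W^a<\infty,
\]
so Lemma~\ref{lem:telescope} applies. The bound for $N$ follows because $N\ge k$ forces $N_i\ge k/m$ for some $i$.

\emph{The construction.} For part (2), fix $\sigma>s$ and put
\[
b=r(s-1)=s+1,\qquad\rho=\frac r\sigma<1,\qquad\tau=\frac{\sigma-s}{\sigma-1}>0,\qquad\xi_n=br^n .
\]
For $n\ge1$, place a heavy atom of index $n$ and mass $\sigma^{-n}$ at depth $r^n$, on ray $1$ if $n$ is odd and on ray $2$ if $n$ is even. On each of the rays $3,\dots,m$, place a light atom of index $n$ and mass $\eta\sigma^{-n}$ at depth $\eta\xi_n$. The small parameter $\eta>0$ will be chosen last, and the positive constants $c_0,C$ below do not depend on it. We leave the masses unnormalized, which multiplies all costs by the same factor. Since $r^a<\sigma$, the $a$th moment is finite.

The reference plan visits one new atom per excursion. For $n=1,2,\dots$, it visits heavy atom $n$ and then the light atoms of index $n$. Write
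\[
S_k=\sum_{j=1}^kr^j,\qquad T_k=\sum_{j>k}\sigma^{-j}=\frac{\sigma^{-k}}{\sigma-1}.
\]
In the sum over pairs in \eqref{eq:obj}, a light excursion of index $n$ and all the heavy excursions of the reference plan contribute $\eta F_n$, where
\[
F_n:=\xi_nT_n+\sigma^{-n}S_n=O(\rho^n).
\]

\emph{Merging light atoms.} Suppose instead that the light atoms $n,\dots,n'$ of one ray are visited in a single excursion, made after exactly $k\ge0$ of these heavy excursions. The corresponding contribution increases by $\eta$ times
\[
E_{n,n'}(k):=\xi_{n'}T_k+S_k\sum_{j=n}^{n'}\sigma^{-j}-\sum_{j=n}^{n'}F_j .
\]
We claim that, for every $k\ge0$,
\begin{equation}\label{eq:merge}
E_{n,n}(k)\ge0,\qquad E_{n,n'}(k)\ge\tau\rho^{n+1}\quad(n'>n).
\end{equation}
For the first inequality, note that $E_{n,n}(n)=0$ and
\[
E_{n,n}(k)-E_{n,n}(k-1)=r^n\sigma^{-k}\big((r\sigma)^{k-n}-b\big).
\]
Since $1<b<r\sigma$, this is negative for $k\le n$ and positive for $k>n$.

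Next, for $j\ge n$,
\[
E_{n,j+1}(k)-E_{n,j}(k)=(\xi_{j+1}-\xi_j)T_k+\sigma^{-j-1}S_k-F_{j+1}.
\]
As $\xi_{j+1}-\xi_j=2r^{j+1}$, passing from $k-1$ to $k$ changes the right side by $\sigma^{-j-1}r^k-2r^{j+1}\sigma^{-k}$, which is negative for $k\le j$. At $k=j$, the right side equals
\[
\rho^{j+1}\Big(\frac{2\sigma-b}{\sigma-1}-1\Big)=\tau\rho^{j+1}.
\]
Summing over $n\le j<n'$ proves the second inequality of \eqref{eq:merge} when $k\le n$. When $k>n$, it follows by induction on $n'-n$ from
\[
E_{n,n'}(k)-E_{n+1,n'}(k)=\sigma^{-n}(S_k-S_n)-\xi_nT_n\ge\rho^n\Big(r-\frac b{\sigma-1}\Big)=r\tau\rho^n .
\]

\emph{Comparison with an arbitrary plan.} Consider any trim plan, in the sense of Sec.~\ref{sec:inverse}. Every ray has unbounded support, so each excursion visits a finite block of consecutive new atoms on its ray. Split the sum over pairs as $J=J_{HH}+J_{HL}+J_{LL}$, according to whether both, one or neither of the two excursions is heavy. A star marks the values for the reference plan.

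Let $h$ be the first place where the sequence of heavy excursions differs from that of the reference plan. Let $l$ be the least index of a light atom that shares its block with another atom. Either may be infinite, and we put $\rho^\infty=T_\infty=0$.

The heavy excursions form a trim plan on the line made of rays $1$ and $2$. For $x_k=r^k$ and $q_k=\sigma^{-k}$, the slack in \eqref{eq:line} satisfies
\[
\delta_k\ge\frac{r+1}\sigma\big((r-1)(\sigma-1)-1\big)\rho^k,
\]
and $(r-1)(\sigma-1)>2$. Hence \eqref{eq:stability} gives
\begin{equation}\label{eq:HH}
J_{HH}\ge J_{HH}^*+c_0\rho^h .
\end{equation}

Each light atom of index less than $l$ has an excursion to itself. Two such atoms, of indices $n\le n'$, contribute at least $\eta^2\xi_n\sigma^{-n'}$ in either order, and this is their contribution in the reference plan. The other light pairs contribute $O(\eta^2\rho^l)$ to the reference plan in total. So
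\begin{equation}\label{eq:LL}
J_{LL}\ge J_{LL}^*-C\eta^2\rho^l .
\end{equation}

To bound $J_{HL}$, keep only the first $h-1$ heavy excursions and the light atoms of index at most $h$. Suppose the retained atoms of a light excursion are $n,\dots,n'$, and that exactly $k$ retained heavy excursions precede it. It then contributes at least
\[
\eta\Big(\xi_{n'}(T_k-T_{h-1})+S_k\sum_{j=n}^{n'}\sigma^{-j}\Big)=\eta\Big(\sum_{j=n}^{n'}F_j+E_{n,n'}(k)-\xi_{n'}T_{h-1}\Big).
\]
On each light ray these blocks partition the retained indices. For finite $h$, both $\sum_{j>h}F_j$ and $T_{h-1}\sum_{j\le h}\xi_j$ are $O(\rho^h)$, and for $h=\infty$ these losses are absent. If $l<h$, some block has $n=l<n'$. Thus \eqref{eq:merge} gives
\begin{equation}\label{eq:HL}
J_{HL}\ge J_{HL}^*+\eta\tau\rho^{l+1}-C\eta\rho^h .
\end{equation}
This also holds when $l\ge h$, after enlarging $C$.

Adding \eqref{eq:HH}--\eqref{eq:HL}, we obtain
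\[
J-J^*\ge(c_0-C\eta)\rho^h+\eta(\tau\rho-C\eta)\rho^l .
\]
Choose $\eta$ so small that both brackets are positive. Then the reference plan is optimal. Every optimal plan is trim, because all failure probabilities are positive, and it has $h=l=\infty$. So it visits exactly one new atom per excursion.

It follows that $N_i\ge n$ whenever the target is atom $n+1$ of the light ray $i$. Also, there are $m-1$ atoms of each index, so after $k$ excursions some atom of index at most $k/(m-1)+1$ is still unvisited. These two observations give the stated lower bounds. Lemma~\ref{lem:spread} turns the prior into a density, and spreading does not increase $\E|X|^a$.
\end{proof}

\section{Discussion}\label{sec:discussion}
A finite mean alone forces the number of turns of an optimal search to have an exponential tail, and on the line Theorem~\ref{thm:tail} gives the worst rate under each moment assumption. Regularity matters differently for light and heavy tails. Among priors with a stretched exponential moment, the regular examples of \cite{beck84,heinonen} already attain the leading order in Proposition~\ref{prop:light}. For power laws, a bounded oscillation of the density can change the exponential rate.

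We leave two questions open. First, on a star with $m\ge3$ rays we have found the best base for $N_i$, but not for the total $N$. Under a finite mean, Theorem~\ref{thm:star} places the latter base $\lambda_m$ between $(1+\sqrt2)^{1/m}$ and $(1+\sqrt2)^{1/(m-1)}$, which shows that $\lambda_m^m\to1+\sqrt2$. Second, in Theorem~\ref{thm:inverse}(1) we give only a sufficient condition for the prior to have finite mean. An exact condition would require knowing how far the mass in each gap can be moved toward the origin before an extra turn becomes profitable.

\end{document}
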